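# Clustering with Faulty Centers via Median Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In faulty $k$-clustering one chooses $k$ of $n$ input points as centers, each center opens independently with a given probability, and the expected cost is to be minimized. For points in $\mathbb{R}^d$ with $d$ constant, Fox, Huang, and Raichel gave $(1+\varepsilon)$-approximations for the $k$-center, $k$-median, and $k$-means objectives that are fixed parameter tractable in $k$ and $\varepsilon$ and linear in $n$. We give a short, self-contained proof of these results, and of their 5-approximation for $k$-center in general metrics. The only subroutines are linear time selection and Gonzalez's greedy algorithm. Our algorithms are deterministic, meet the stated time bounds on a real RAM with floor and logarithm, and allow any given nonnegative cost for the event that no center opens.

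**Keywords and phrases** clustering, faulty centers, approximation schemes, median splits

## 1 Introduction

A facility that has been built may still be unavailable when it is needed. Fox, Huang, and Raichel [7] modeled this by giving every potential center an independent probability of being open, and sending each client to the nearest open center. Their main result is that the faulty versions of Euclidean $k$-center, $k$-median, and $k$-means all have $(1+\varepsilon)$-approximations running in linear time for fixed $k$, $d$, and $\varepsilon$.

Their algorithms partition the input into cells and guess how many centers each cell receives. For $k$-median and $k$-means, the cells are built around a 2-approximate ordinary clustering, and the guesses are evaluated on a separately computed coreset. Both come from Har-Peled and Mazumdar [11], whose constructions use random sampling, approximate nearest neighbor search, and local search. For $k$-center, the cells are built from the output of Feder and Greene's algorithm [6].

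In this paper we show that none of this machinery is needed. Since the guesses are enumerated anyway, an extra factor of $(k\log n)^{O(1)}$ in the number of cells is harmless for $k$-median and $k$-means. With this slack, the cells can be built one coordinate at a time by splitting at medians.

### Related Work

Other models of unreliable input include probabilistic clients [4], assignment to the $\ell$th nearest center [13], and the reliability models of operations research [15]. We know of no proof of the results of [7] other than the original one.

Several of our ingredients are borrowed. Enumerating the number of centers per cell is from [7]. Snapping to a uniform grid for $k$-center follows Agarwal and Procopiuc [1], and snapping to an exponential grid follows [11]. Partitions of a line were used to build clustering coresets in [9, 10]. Our splitting rule adapts the greedy splitting that Diakonikolas, Li, and Schmidt [5] use to learn histograms. Its analysis, in which $k$ centers can affect only $O(k)$ of many equal-sized pieces, is close to the bicriteria algorithms for signal segmentation in [12, 14].

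### 1.1 Preliminaries

Let $P$ be a set of $n$ points in a metric space, and let $1\le k\le n$. We write $\|p-c\|$ for distance, and $\|p-R\|=\min_{c\in R}\|p-c\|$. A set $R\subseteq P$ is *admissible* if $1\le |R|\le k$. For $z\in\{1,2,\infty\}$, let $N_z(R)$ be the $\ell_z$ norm of the vector $(\|p-R\|)_{p\in P}$. For $k$-center, $k$-median, and $k$-means respectively, $\mathrm{cost}(R)$ is
$$N_\infty(R),\qquad N_1(R),\qquad N_2(R)^2 .$$
In each case $\mathrm{cost}(\emptyset)$ is an arbitrary given number $\Lambda\ge 0$.

▶ **Problem 1** (Faulty $k$-Clustering). *Each $p\in P$ has a probability $v_p\in[0,1]$. For $C\subseteq P$, let $R_C$ be the random subset that contains each $c\in C$ independently with probability $v_c$. Find a set $C\subseteq P$ of size $k$ minimizing $E[\mathrm{cost}(R_C)]$.*

Hidden constants may depend on $d$. We assume $0<\varepsilon\le1$, as a larger $\varepsilon$ can be replaced by 1. We use a real RAM with constant time floor and logarithm, as in [11]. In asymptotic bounds, $\log x$ means $\max\{2,\log_2x\}$. We use deterministic linear time selection [2] and the following fact.

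▶ **Fact 2** (Gonzalez [8]). *Given $X\subseteq P$, in $O(k|X|)$ time one can find $D\subseteq X$ with $|D|\le k$ such that $\max_{x\in X}\|x-D\|\le 2N_\infty(R)$ for every admissible $R$.*

Indeed, repeatedly add to $D$ the point of $X$ farthest from $D$. If the final radius is $r>0$, then $D$ and the next farthest point form $k+1$ points at pairwise distance at least $r$. Two of them have the same nearest point in $R$, so $r\le 2N_\infty(R)$.

### 1.2 Our Contribution

We prove the following bounds, which imply all four theorems of [7].

| Problem | Ratio | Deterministic running time | Here | In [7] |
|---|---|---|---|---|
| $k$-center, any metric | $5$ | $O(8^kkn)$ | Thm. 4 | Thm. 10 |
| $k$-center, $\mathbb{R}^d$ | $1+\varepsilon$ | $O(n\log k)+2^{O(k)}/\varepsilon^{d(k+1)}$ | Thm. 9 | Thm. 12 |
| $k$-median and $k$-means, $\mathbb{R}^d$ | $1+\varepsilon$ | $O(n\log k)+2^{O(k\log k)}n^{o(1)}/\varepsilon^{d(k+1)}$ | Thm. 11 | Thms. 15, 17 |

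For the last row, the algorithms of [7] are randomized and have leading term $O(kn)$, and their $k$-means bound has the larger exponent $(2d+1)k$ on $1/\varepsilon$.

The proof is simpler in three ways.

1. **No initial $k$-median or $k$-means solution is needed.** Median splits cut each axis into slabs. A client outside a slab is at least as far from a center in it as the nearer end of the slab is. This replaces the approximate clustering and its Voronoi partition.
2. **One partition rounds both centers and clients.** There is no separate coreset. We measure the rounding error in a norm, so $k$-median and $k$-means have the same proof.
3. **The rounded problem is solved exactly.** Its objective is affine in the probability that any one cell contains an open center. This replaces the matching of realizations in [7]. It also avoids assuming that opening a center never raises the cost, which is why $\Lambda$ can be arbitrary.

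The price is a larger partition for $k$-median and $k$-means: $O((k^2\log^3n/\varepsilon)^d)$ cells instead of $O(k\log n/\varepsilon^d)$. This enlarges the hidden exponents in $2^{O(k\log k)}n^{o(1)}$ by a factor of $O(d)$.

## 2 FPT Algorithms for k-Center

We start with the search procedure used by all of our algorithms.

▶ **Lemma 3.** *Let $P$ be partitioned into $m$ cells. Suppose that $F(R)$, defined for $R\subseteq P$ with $|R|\le k$, depends only on which cells $R$ meets and can be evaluated in time $T$. Then a set $C\subseteq P$ of size $k$ minimizing $E[F(R_C)]$ can be found in time*
$$O\left(n\log k+\binom{m+k-1}{k}2^k(k+T)\right).$$

**Proof.** In $O(n\log k)$ time, list in order the $k$ most probable and the $k$ least probable points of each cell, or all of its points if it has fewer. Enumerate the $\binom{m+k-1}{k}$ ways to distribute $k$ centers among the cells, skipping those that exceed the size of a cell.

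Fix one distribution, giving $t_1,\dots,t_j\geq1$ centers to cells $\rho_1,\dots,\rho_j$. For any $C$ with these counts, $R_C$ meets the cells independently, with probabilities $q_i=1-\prod_{c\in C\cap\rho_i}(1-v_c)$. Let $F_I$ be the value of $F$ when exactly the cells indexed by $I$ are met. Then
$$E[F(R_C)]=\Phi(q)=\sum_{I\subseteq\{1,\dots,j\}}F_I\prod_{i\in I}q_i\prod_{i\notin I}(1-q_i).$$
Each $q_i$ lies between the values $q_i^-$ and $q_i^+$ given by the $t_i$ least probable and the $t_i$ most probable points of $\rho_i$. As $\Phi$ is affine in each variable, its minimum over the box $\prod_i[q_i^-,q_i^+]$ is attained at a corner. Every corner comes from an actual set $C$, so it suffices to try the corners.

To evaluate all corners at once, tabulate the values $F_I$ of $\Phi$ on $\{0,1\}^j$. For $i=1,\dots,j$ in turn, replace each pair of entries at $q_i=0,1$ by the linearly interpolated entries at $q_i=q_i^-,q_i^+$ (Yates's method [16]). This takes $O(2^k(k+T))$ time. Return the best corner over all distributions. ◀

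If $\alpha\cdot\mathrm{cost}(R)\le F(R)\le\beta\cdot\mathrm{cost}(R)$ whenever $|R|\le k$, where $\alpha>0$, then taking expectations shows that the set returned is a $(\beta/\alpha)$-approximation. It remains to choose the cells and $F$.

### 2.1 General Metrics

▶ **Theorem 4.** *In any metric space, a 5-approximation to Faulty $k$-Center can be computed in $O(8^kkn)$ time.*

**Proof.** Apply Fact 2 to $P$ to get $D$, and let $r=N_\infty(D)$. Let $\pi(p)$ be a nearest point of $D$ to $p$, and group the points into at most $k$ cells according to $\pi$. Set $F(\emptyset)=\Lambda$, and $F(R)=N_\infty(\pi(R))+r$ for admissible $R$. Since $\pi$ moves each center by at most $r$,
$$N_\infty(R)\le F(R)\le N_\infty(R)+2r\le5N_\infty(R).$$
Apply Lemma 3 with $T=O(kn)$ and $\binom{2k-1}{k}\le4^k$. ◀

### 2.2 Euclidean PTAS

From now on $P\subset\mathbb{R}^d$. Given a partition of $P$, choose any representative in each cell, and let $\pi(p)$ be the representative of the cell of $p$. Let $\widetilde N_z(R)$ be the $\ell_z$ norm of $(\|\pi(p)-\pi(R)\|)_{p\in P}$.

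▶ **Definition 5.** *A partition is $\eta$-accurate for $z$ if $|\widetilde N_z(R)-N_z(R)|\le\eta N_z(R)$ for every admissible $R$.*

▶ **Corollary 6.** *Given a partition into at most $m$ cells that is $(\varepsilon/6)$-accurate for $z=\infty$, $1$, or $2$, one can compute a $(1+\varepsilon)$-approximation to Faulty $k$-Center, $k$-Median, or $k$-Means, respectively, in time $O\big(n\log k+\binom{m+k-1}{k}2^kkm\big)$.*

**Proof.** Let $F(\emptyset)=\Lambda$, and otherwise let $F(R)=\widetilde N_z(R)$, squared for $k$-means. This value depends only on the cells that $R$ meets. It can be computed from the representatives and cell sizes in $O(km)$ time. With $\eta=\varepsilon/6$, Lemma 3 gives ratio at most
$$\left(\frac{1+\eta}{1-\eta}\right)^2=1+\frac{4\eta}{(1-\eta)^2}\le1+\varepsilon. \qquad ◀$$

We check accuracy with the triangle inequality.

▶ **Observation 7.** *Suppose that $0\le\gamma\le1$ and $u\in\mathbb{R}_{\ge0}^P$ satisfy $\|c-\pi(c)\|\le\gamma\|p-c\|+u_p$ for all $p,c\in P$. Then for every admissible $R$,*
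$$|\widetilde N_z(R)-N_z(R)|\le\gamma N_z(R)+2\|u\|_z.$$

**Proof.** Taking $c=p$ gives $\|p-\pi(p)\|\le u_p$. Hence for all $p$ and $c$,
$$(1-\gamma)\|p-c\|-2u_p\le\|\pi(p)-\pi(c)\|\le(1+\gamma)\|p-c\|+2u_p.$$
Minimizing over $c\in R$ shows that $\|\pi(p)-\pi(R)\|$ and $\|p-R\|$ differ by at most $\gamma\|p-R\|+2u_p$. Now take $\ell_z$ norms. ◀

We next describe the median splits. Fix an axis $i$, and think of $P$ as ordered by $i$th coordinate, with ties broken by index. (We never sort $P$.) A *slab* is a nonempty set $B$ of consecutive points in this order. Its *extent* is the smallest interval $[a,b]$ containing their $i$th coordinates, and its *width* is $w(B)=b-a$. Let
$$L=4k(1+\lceil\log_2n\rceil).$$

▶ **Lemma 8.** *For any axis, in $O(n\log k)$ time one can partition $P$ into at most $L$ slabs such that, for every slab $B$, every admissible $R$, and every $z\in\{1,2,\infty\}$,*
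$$|B|^{1/z}\,w(B)\le4N_z(R).$$

**Proof.** Round 0 has the single slab $P$. In each round, select the $2k$ widest slabs of that round, or all of them if there are fewer. Split at its median each selected slab that has at least two points. The halves form the next round, and all unsplit slabs are output.

Round $j$ has at most $4k$ slabs, each with $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$ points. So the process ends by round $\lceil\log_2n\rceil$ and outputs at most $L$ slabs. Round $j$ contains at most $\min\{n,8kn/2^j\}$ points, and by selection it takes time linear in this number. The total is $O(n\log k)$.

Let $B$ be an output slab of width $w>0$. It was not selected, so its round has $2k+1$ slabs of width at least $w$, including $B$. An open ball of radius $w/2$ meets at most two of them: if it met three, its projection to the axis would contain the whole extent of the middle one. Thus one of these slabs, $B'$, avoids all the open balls of radius $w/2$ around points of $R$. Since $B$ and $B'$ are in the same round, $|B'|\ge|B|/2$. Therefore
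$$N_z(R)\ge|B'|^{1/z}\,w/2\ge|B|^{1/z}\,w/4. \qquad ◀$$

▶ **Theorem 9.** *For $P\subset\mathbb{R}^d$ with $d$ constant and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation to Faulty $k$-Center can be computed deterministically in $O(n\log k)+2^{O(k)}/\varepsilon^{d(k+1)}$ time.*

**Proof.** Apply Lemma 8 on every axis, and group the points into at most $L^d$ boxes according to their $d$ slabs. For every admissible $R$, each box has diameter at most $4dN_\infty(R)$. Choose one point in each nonempty box, and apply Fact 2 to the chosen points to get $D$. Assign every $p$ to the center $a(p)\in D$ nearest to the chosen point of its box. Then
$$r:=\max_{p\in P}\|p-a(p)\|\le(4d+2)N_\infty(R)\le6dN_\infty(R).$$
The time so far is $O(n\log k+kL^d)$, and $kL^d=O(k^{2d+2}+\log^{2d}n)=2^{O(k)}+O(n)$.

Let $\eta=\varepsilon/6$ and $s=\eta r/(12d^2)$. Group the points into cells by the pair $\big(a(p),\lfloor(p-a(p))/s\rfloor\big)$, with the floor taken coordinatewise, or by $a(p)$ alone if $r=0$. There are $m=O(k/\varepsilon^d)$ possible pairs, so this takes $O(n+m)$ time with an array.

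Each cell has diameter at most $ds\le\eta N_\infty(R)/2$. By Observation 7 with $\gamma=0$ and $u_p=ds$, the partition is $\eta$-accurate for $z=\infty$. Finally, apply Corollary 6, using
$$\binom{m+k-1}{k}\le\left(\frac{e(m+k)}{k}\right)^k=2^{O(k)}/\varepsilon^{dk}. \qquad ◀$$

## 3 k-Median and k-Means

For these objectives, moving a center can affect the cost through many clients at once. We therefore subdivide each slab into pieces that shrink toward both of its ends. A center then moves only a small fraction of its distance to any client outside its slab, up to a negligible additive term. Lemma 8 pays for the clients inside the slab.

▶ **Lemma 10.** *For $0<\eta\le1$ there is $m=O((k^2\log^3n/\eta)^d)$ such that, in $O(n\log k+m)$ time, one can compute a partition into at most $m$ cells that is $\eta$-accurate for both $z=1$ and $z=2$.*

**Proof.** Apply Lemma 8 on every axis, and let $\delta=\eta/(17dL)$. Suppose the slab of $c$ on axis $i$ has extent $[a,b]$, and put $\sigma=(b-a)/n$. Give $c$ the label
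$$\left\lfloor\log_{1+\delta}\frac{c_i-a+\sigma}{b-c_i+\sigma}\right\rfloor$$
on this axis, or the label 0 if $a=b$. Two points belong to the same cell if they have the same slab and the same label on every axis.

The fraction lies between $1/(n+1)$ and $n+1$. Each axis therefore has $O(L\log n/\delta)=O(k^2\log^3n/\eta)$ possible pairs of slab and label. This gives the bound on $m$, and the cells can be formed in $O(n+m)$ time with an array.

We first bound how far a point moves along one axis. If coordinates $x\le y$ in a slab with $a<b$ have the same label, then their fractions differ by a factor less than $1+\delta$, that is,
$$\left(1+\frac{y-x}{x-a+\sigma}\right)\left(1+\frac{y-x}{b-y+\sigma}\right)<1+\delta.$$
Both factors are at least 1, so $y-x\le\delta(\min\{x-a,\,b-y\}+\sigma)$. Consequently, for every $c\in P$,
$$|c_i-\pi(c)_i|\le\delta\big(\min\{c_i-a,\,b-c_i\}+\sigma\big).\tag{1}$$
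This also holds when $a=b$.

Now let $p$ be any client, and let $w_i(p)$ be the width of its slab on axis $i$. If $p$ and $c$ share that slab, the minimum in (1) is at most $w_i(p)$. Otherwise $p_i\le a$ or $p_i\ge b$, and the minimum is at most $\|p-c\|$. Let $W$ be the largest width of a slab on any axis. Summing (1) over the axes gives
$$\|c-\pi(c)\|\le d\delta\|p-c\|+u_p,\qquad\text{where } u_p=\delta\Big(\sum_{i=1}^d w_i(p)+\frac{dW}{n}\Big).$$

Fix an admissible $R$ and $z\in\{1,2\}$. By Lemma 8, the vector $(w_i(p))_{p\in P}$ has $\ell_z$ norm at most $4N_z(R)$ on each slab of axis $i$, and hence at most $4LN_z(R)$ in total. The same lemma gives $W\le4N_z(R)$, and the all-ones vector has norm at most $n$. Thus
$$\|u\|_z\le\delta(4dL+4d)N_z(R)\le8dL\delta N_z(R).$$
By Observation 7 with $\gamma=d\delta$, the error is at most $(d\delta+16dL\delta)N_z(R)\le\eta N_z(R)$. ◀

▶ **Theorem 11.** *For $P\subset\mathbb{R}^d$ with $d$ constant and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation to Faulty $k$-Median, or to Faulty $k$-Means, can be computed deterministically in $O(n\log k)+2^{O(k\log k)}n^{o(1)}/\varepsilon^{d(k+1)}$ time.*

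**Proof.** Apply Lemma 10 with $\eta=\varepsilon/6$, and then Corollary 6. Since $\binom{m+k-1}{k}\le m^k$, the total time is
$$O(n\log k+2^kk\,m^{k+1})=O(n\log k)+(k\log n)^{O(k)}/\varepsilon^{d(k+1)}.$$
We finish with the usual estimate, as in [3, 7]. If $\log n\le k^2$, then $(\log n)^{O(k)}=2^{O(k\log k)}$. Otherwise $(\log n)^{O(k)}\le(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$. ◀

▶ **Remark 12.** An alternative convention in [7] avoids the empty realization by fixing an extra center $o\in P$ that is always open. Theorems 4, 9, and 11 hold under this convention too. Build the partition and $F$ with $k+1$ in place of $k$, and apply Lemma 3 to the function $R\mapsto F(R\cup\{o\})$ on $P\setminus\{o\}$. Only $k$ centers are enumerated, so the time bounds are unchanged.
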